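# Stochastic Polyak Steps Need a Safeguard: Exponential Lower Bounds for Training Neurons on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Polyak step size (SPS) is usually run with a cap on the step or a floor $M$ on the squared subgradient norm. Convex theory does not explain why: under interpolation, these devices do not improve the known non-smooth bounds. We prove that they are necessary on a very simple non-convex problem. The task is to fit one GELU or SiLU neuron, with teacher norm at most one, to $n\ge Cd$ noiseless Gaussian samples in $\mathbb R^d$, using the absolute loss and batch size one. For $M\ge Cd$, safeguarded SPS converges linearly from every point. For $M\le cd$, its training loss from the origin stays above a constant for $e^{cd}$ iterations with high probability. For small $M/d$, teacher norm below one and enough samples, the basin of attraction has radius of order $(M/d)^{1/4}$. Without a safeguard the radius is $d^{-1/2}$, up to logarithms.

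The lower bound constrains every step-size rule without momentum, even one that knows the solution. To get close in subexponential time from a fixed start, the rule must override the Polyak step on a constant fraction of some stretch of $\Theta(d)$ iterations. This extends to phase retrieval and to sums of squared-ReLU neurons with orthogonal teachers, at any fixed width and batch size. For suitable monotone neurons the required fraction is arbitrarily close to one.

## 1 Introduction

Polyak's rule chooses a step size from the current loss and the norm of a subgradient (Polyak, 1987). Its stochastic version (Berrada et al., 2020; Loizou et al., 2021) matches tuned learning rates on convex problems that can be fitted exactly. Practical implementations modify it. SPS$_{\max}$ caps the step, and the safeguarded rule SPS$_{safe}$ of Oikonomou and Loizou (2025) bounds its denominator from below.

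Oikonomou and Loizou also measured how often a cap takes over. On ResNet-20, a fixed cap set the step in 31.8% of the iterations, and a smoothed cap did so in 98.45%. They motivate their own safeguard by the small gradients met in neural networks. Their analysis is convex, however, and under interpolation its bound is already smallest at $M=0$. This leaves two questions. Is a safeguard ever necessary? If so, can it be made so weak that the Polyak step is almost always used? We show that it is necessary, and that it must act often.

**Problem Setup and Main Algorithms.** Let $a_1,\dots,a_n$ be independent $\mathcal N(0,I_d)$ vectors. Throughout, $d$ is large and $d\le n\le e^{d/20}$. For an activation $\varphi$ and $z\in\mathbb R^m$, put $h(z)=\sum_{l=1}^m\varphi(z_l)$. We minimize

$$f(X)=\frac1n\sum_{i=1}^n f_i(X),\qquad f_i(X)=|h(Xa_i)-y_i|,\qquad y_i=h(X^*a_i), \tag{1}$$

over $X\in\mathbb R^{m\times d}$. The teacher $X^*$ is fixed and has orthogonal rows of norm $R>0$. Matrices carry the Frobenius norm. For one neuron we write $x,x^*$. The choice $m=1$, $\varphi(z)=z^2$ gives the phase retrieval loss used in the experiments of Oikonomou and Loizou (2025).

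Iteration $t$ draws $k$ independent uniform indices $i_{t,1},\dots,i_{t,k}$. Let $f^t$ be the batch average of $f_i(X^t)$. Let $g^t$ be the batch average of the subgradients $\operatorname{sgn}(h(X^ta_i)-y_i)\,\nabla h(X^ta_i)\,a_i^\top$. The stochastic subgradient method is

$$X^{t+1}=X^t-\gamma_tg^t. \tag{SSM}$$

Problem (1) is interpolated, and every optimal loss equals zero. The Polyak step and its safeguarded version are therefore

$$\gamma_t^{\rm SPS}=\frac{f^t}{\|g^t\|^2},\qquad \gamma_t^{safe}=\frac{f^t}{\max\{\|g^t\|^2,M\}}.$$

If $g^t=0$, the iterate does not move. The idealized rule SPS$^*$, which is given the values $f_i(X^*)$, coincides here with SPS.

| Work | Interpolated problem | Safeguard | Outcome |
|---|---|---|---|
| Loizou et al. (2021) | convex, Lipschitz | none | $O(T^{-1/2})$ |
| Oikonomou and Loizou (2025) | convex, Lipschitz | any $M$ | $O(T^{-1/2})$, no gain from $M$ |
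| **Corollary 3.5** | GELU or SiLU neuron | $M\le cd$ | $e^{cd}$ steps do not suffice |
| **Theorem 3.4** | GELU or SiLU neuron | $M\ge Cd$ | global linear rate |
| **Corollary 3.7** | GELU or SiLU neuron | small $M/d$ | basin radius $\Theta((M/d)^{1/4})$ |

*Table 1: The role of the safeguard. Bold entries are new; their assumptions are in Section 3.*

**Prior Polyak-type Results.** Convex non-smooth guarantees appear in Loizou et al. (2021), Garrigos et al. (2023) and Orabona and D'Orazio (2025). The non-convex guarantees that we know either assume a convexity-like property of each $f_i$ (Gower et al., 2021) or control the step through a cap or damping (Asi and Duchi, 2019; Loizou et al., 2021). Known counterexamples concern a lack of interpolation or an underestimated optimal value (Orvieto et al., 2022; Orabona and D'Orazio, 2025). Neither occurs in (1).

### 1.1 Main Contributions

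**◇ A lower bound for every step-size rule.** Suppose the activation has a critical point of the kind found in GELU, SiLU and $z^2$. To move from distance $C\varepsilon$ to distance $\varepsilon$ within $e^{c\varepsilon^2d}$ steps, a rule must override the Polyak step on a fraction $c\varepsilon^2$ of some window of $\Theta(d)$ iterations (Theorem 3.2). This holds with high probability for $n\ge Cd/\varepsilon^4$ and a start independent of the data.

**◇ Problems that need overrides almost always.** For each $\delta>0$ we construct a smooth increasing activation for which the required fraction exceeds $1-\delta$ (Theorem 3.3).

**◇ The right size of the safeguard.** For a GELU or SiLU neuron with $R\le1$, exponential time gives way to global linear convergence at $M\asymp d$ (Corollary 3.5). For $R<1$, a local analysis shows that both the safeguard size $\varepsilon^4d$ and the frequency $\varepsilon^2$ in the lower bound are sharp up to constants (Theorem 3.6).

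## 2 Overriding the Polyak Step

A *step-size rule* is any measurable choice of $\gamma_t$ from the data, the teacher, an independent random seed, and the batches up to and including the current one. A *window* is a set of
$$K=\lfloor d/(128k)\rfloor$$
consecutive iterations.

> **Definition 2.1.** Let $\eta\in(0,1]$ and $M\ge0$. Iteration $t$ is an *$(\eta,M)$-override* if $g^t\neq0$ and
> $$\gamma_t<\eta\min\left\{\frac{f^t}{\max\{\|g^t\|^2,M\}},\ \frac1M\right\},\qquad\text{where } 1/0=\infty .$$

Every override is shorter than $\eta\gamma_t^{\rm SPS}$. The following rules never override:

- SPS, and any fixed multiple of it that is at least $\eta$. For $k=1$ and $\eta=1/2$, this includes SPS on the squared loss.
- SPS$_{safe}$ with any time-varying safeguard $M_t\le M$.
- SPS$_{\max}$, given by $\min\{\gamma_t^{\rm SPS},\gamma_b\}$, with $\gamma_b\ge1/M$.
- ALI-G, given by $\min\{f^t/(\|g^t\|^2+\delta),\gamma_b\}$, with $\delta\le M$ and $\gamma_b\ge 1/M$, when $\eta\le1/2$.

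### 2.1 Theoretical Comparison with Closely Related Works

**Convex problems.** For interpolated convex $G$-Lipschitz losses, Oikonomou and Loizou (2025) prove the rate $\sqrt{\max\{G^2,M\}}\,\|x^0-x^*\|/\sqrt T$. Their proof bounds the average loss of the iterates. For a GELU neuron, $G^2\asymp d$. Thus the largest safeguard that costs nothing in their bound is, up to constants, the smallest one that works globally here.

**Learning a neuron.** Gradient methods on the squared loss are known to learn single neurons (Yehudai and Shamir, 2020), including GELU and SiLU neurons (Wu, 2022). Theorem 3.4 follows this line. Its role is to show that the hard instances are easy once the safeguard is large. The stopping argument in Theorem 3.6 is the one used by Tan and Vershynin (2019) for the Kaczmarz method.

**Lower bounds for SGD.** Gradient noise is known to compete with the drift in high dimension. Ben Arous et al. (2022) describe this for one-pass SGD, and Barzilai and Shamir (2026) prove lower bounds for SGD in multi-index models. Our setting has different obstacles. The same samples are reused for exponentially many steps, the step lengths are unbounded, and the rule may depend on the whole data set.

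### 2.2 Why Small Subgradients Matter

Here is the heuristic behind the exponents. Let $\varphi'(z_0)=0$, and let $x$ be at distance $\varepsilon$ from $x^*$. With probability about $u$, the value $\langle a_i,x\rangle$ falls within $u$ of $z_0$. The slope is then about $u$, while the residual is about $\varepsilon^2$. So the Polyak step changes $\langle a_i,x\rangle$ by about $\varepsilon^2/u$.

These samples add about $\varepsilon^4/(ud)$ to the expected squared error. Ordinary samples remove about $\varepsilon^2/d$. The additions dominate when $u\ll\varepsilon^2$, and suppressing them takes $M\approx\varepsilon^4d$.

The next proposition is the tool that makes this rigorous. Write
$$X^{t+1}-X^t=\frac1d\sum_{j=1}^kc_{t,j}\,a_{i_{t,j}}^\top,$$
with the coefficients $c_{t,j}\in\mathbb R^m$ given by (SSM). Call iteration $t$ a *$\theta$-jump* if $\max_j\|c_{t,j}\|\ge\theta$. Let $\Pi$ be the orthogonal projection onto the complement of the row space of $X^*$.

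> **Proposition 2.2.** Let $p\in(0,1]$ and $\theta,\varepsilon>0$ satisfy $p\theta^2\ge10^4k\varepsilon^2$ and $n\ge kd/p$. For every rule and every $s\ge0$,
> $$\mathbb P\Big(\|X^{s+K}\Pi\|\le\varepsilon\ \text{ and }\ [s,s+K)\text{ contains at least }pK\ \theta\text{-jumps}\Big)\le Ce^{-cpd},$$
> where $c,C>0$ depend only on $m$ and $k$.

The proof runs two copies of the method from time $s$, a standard use of the Cauchy–Schwarz inequality. The copies jump along different data vectors, so they cannot both land near the teacher.

## 3 Convergence Analysis

This section states the results; all proofs are in the Supplementary Material. The constants $c,C>0$ may change between statements. They depend only on $\varphi,R,\eta,m,k$. In the lower bounds $X^0$ is deterministic. A random start independent of the data is handled by conditioning.

### 3.1 Lower Bounds

> **Assumption 3.1.** The derivative $\varphi'$ is $\beta$-Lipschitz. There are $z_0\in\mathbb R$ and $\lambda>0$ such that $\varphi'(z_0)=0$ and $\varphi'(z)\ge\lambda\min\{z-z_0,1\}$ for all $z\ge z_0$.

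This holds for $z^2$ and for the squared ReLU $[z]_+^2$. It also holds for GELU, $z\Phi(z)$ with $\Phi$ the normal distribution function, and for SiLU, $z/(1+e^{-z})$; see Appendix A.5.

> **Theorem 3.2.** Fix $R>0$ and $\eta\in(0,1]$. Assume one of the following:
>
> (a) $m=k=1$ and $\varphi$ satisfies Assumption 3.1;
>
> (b) $\varphi(z)=[z]_+^2$, and $m,k\ge1$ are any fixed integers.
>
> There are $c,C>0$ with the following property. Let
> $$0<\varepsilon\le c,\qquad n\ge Cd/\varepsilon^4,\qquad 0\le M\le c\varepsilon^4d,\qquad \|X^0-X^*\|\ge C\varepsilon .$$
> For every step-size rule, with probability at least $1-Ce^{-c\varepsilon^2d}$: if $\|X^t-X^*\|<\varepsilon$ for some $t\le e^{c\varepsilon^2d}$, then some window before $t$ contains more than $c\varepsilon^2K$ iterations that are $(\eta,M)$-overrides.

For such $M$, none of the rules listed after Definition 2.1 reaches distance $\varepsilon$ in that time. In particular, SPS fails from an arbitrarily small fixed distance, and no fixed damping factor repairs it. Reordered teachers, and $-x^*$ in phase retrieval, generate the same labels. The theorem applies to each of them.

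The fraction in Theorem 3.2 is small. For other activations it can be close to one.

> **Theorem 3.3.** For every $\delta\in(0,1)$ there is a smooth $\varphi$ with $0<\inf\varphi'\le\sup\varphi'<\infty$ such that the following holds for $m=k=R=1$, $x^0=0$ and $n\ge Cd$. For every step-size rule, with probability at least $1-Ce^{-cd}$: if $\|x^t-x^*\|<1/4$ for some $t\le e^{cd}$, then in some window before $t$, fewer than $\delta K$ iterations $s$ have $\gamma_s\ge\gamma_s^{\rm SPS}$.

A high override rate therefore need not indicate a poorly designed safeguard. The problem itself can force it.

### 3.2 Global Convergence with a Large Safeguard

From now on $m=k=1$. The next theorem also allows noisy labels $y_i=\varphi(\langle a_i,x^*\rangle)+\xi_i$, with arbitrary $\xi_i$. We use the noise measure of Oikonomou and Loizou (2025), evaluated at the teacher: $\sigma^2=(\frac1n\sum_i\xi_i^2)^{1/2}$.

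> **Theorem 3.4.** Let $\varphi$ be GELU, SiLU or an activation from Theorem 3.3. Let $R\le1$ and $n\ge Cd$. With probability at least $1-Ce^{-cd}$ over the data, for every $x^0$, every noise vector and every $M\ge Cd$, the iterates of SPS$_{safe}$ satisfy
> $$\mathbb E\|x^t-x^*\|^2\le\Big(1-\frac cM\Big)^t\|x^0-x^*\|^2+C\sigma^4 .$$
> On the same event, the noiseless objective satisfies $c\|x-x^*\|\le f(x)\le C\|x-x^*\|$ for all $x$.

Combining this with Theorem 3.2 for a small constant $\varepsilon$ gives the threshold.

> **Corollary 3.5 (Threshold).** Let $\varphi$ be GELU or SiLU, let $0<R\le1$ and $n\ge Cd$, and let the labels be noiseless. Run SPS$_{safe}$ from $x^0=0$.
>
> - If $0\le M\le cd$, then with probability at least $1-Ce^{-cd}$, we have $f(x^t)\ge c$ for all $t\le e^{cd}$.
> - If $M\ge Cd$, then with probability at least $1-Ce^{-cd}$ over the data, $\mathbb Ef(x^t)\le Ce^{-ct/M}$ for all $t$.

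### 3.3 Local Convergence with a Small Safeguard

> **Theorem 3.6.** Let $\varphi$ be GELU or SiLU, let $0<R<1$, and let the labels be noiseless. Let $M=\mu d$ with $0<\mu\le c$, and let $n\ge d/\mu^3$. With probability at least $1-Ce^{-cd}$ over the data, the following holds for every $\delta\in(0,1)$ and every $x^0$ with $\|x^0-x^*\|^2\le c\delta\sqrt\mu$. With probability at least $1-\delta$, SPS$_{safe}$ satisfies
> $$\|x^t-x^*\|^2\le\frac1\delta\Big(1-\frac1{4d}\Big)^t\|x^0-x^*\|^2\qquad\text{for all }t .$$
> Whenever $\|x^t-x^*\|^2\le c\sqrt\mu$, the safeguard alters the next update with conditional probability at most $C\sqrt\mu$.

At distance $\varepsilon$, a safeguard of order $\varepsilon^4d$ therefore suffices, and it acts with frequency $O(\varepsilon^2)$. Both orders match Theorem 3.2. In this local sense, no rule uses the Polyak step more often than SPS$_{safe}$, up to a constant factor in the override rate.

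> **Corollary 3.7 (Basin of attraction).** Let $\varphi$ be GELU or SiLU, let $0<R<1$, let the labels be noiseless, and let $x^0$ be deterministic. Put $D_0=\|x^0-x^*\|$. Each statement below holds with probability at least $0.9$.
>
> (i) Let $M=\mu d$ with $d^{-2}\log^4d\le\mu\le c$, and let $n\ge d/\mu^3$. If $D_0\le c\mu^{1/4}$, then SPS$_{safe}$ converges linearly. If $D_0\ge C\mu^{1/4}$, it stays at distance at least $\mu^{1/4}$ for $e^{c\sqrt\mu\,d}$ steps.
>
> (ii) Let $M=0$ and $n\ge d^8$. If $D_0\le c/(\sqrt d\log d)$, then SPS reaches distance $e^{-(\log^2d)/8}$ within $\lceil d\log^2d\rceil$ steps. If $D_0\ge C\log d/\sqrt d$, it stays at distance at least $\log d/\sqrt d$ for $e^{c\log^2d}$ steps.

## 4 Conclusion and Future Directions

Exact optimal losses and a warm start do not make the stochastic Polyak step safe, even for one neuron. For GELU and SiLU, global convergence needs a safeguard comparable to the typical squared subgradient norm. This is also the scale tracked by the moving-average safeguard of Oikonomou and Loizou (2025), although we do not analyze that rule.

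Our results assume Gaussian inputs. The lower bounds concern the iterates of (SSM); they do not cover averaged iterates or momentum. In Theorem 3.2(b), the constants deteriorate quickly with width and batch size, so the theorem makes no quantitative prediction for large networks. Finding the correct dependence on these two parameters is a natural next step.

# Supplementary Material

Appendix A.1 collects standard facts about Gaussian data. Appendices A.2–A.4 prove the lower bounds, and Appendices A.5–A.7 prove the convergence results.

## A Proofs

### A.1 Preliminary Lemmas

Let $P$ be the standard Gaussian measure and $P_n$ the empirical measure of the data. We use the same symbols for their expectations.

> **Lemma A.1.** Fix an integer $N$. There is $C_N$ such that, with $\Delta=C_N\sqrt{d/n}$, the following hold with probability at least $1-Ce^{-cd}$:
>
> (E1) $|P_n(S)-P(S)|\le\Delta$ for every Boolean combination $S$ of at most $N$ halfspaces;
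>
> (E2) $|P_n\langle a,v\rangle^2-1|\le\Delta$ for every unit vector $v$;
>
> (E3) $d/2\le\|a_i\|^2\le2d$ for every $i$.

*Proof.* The class in (E1) has VC dimension $O_N(d)$. Its expected discrepancy is therefore $O_N(\sqrt{d/n})$ (Vershynin, 2018, Theorem 8.3.23), and McDiarmid's inequality gives the tail bound. Item (E2) is Theorem 4.6.1 of the same book. Each inequality in (E3) fails with probability at most $e^{-0.09d}$ by the Chernoff bound, and $n\le e^{d/20}$. ∎

We call this the *data event*. In each use, $N$ depends only on $m$ and $\varphi$.

Let $U=\langle a,v\rangle$ with $\|v\|=1$, and let $\Lambda\ge1$. Apply (E1) to the level sets of $U^2\mathbf 1\{|U|\le\Lambda\}$ and subtract from (E2). This gives

$$P_n\big[U^2\mathbf 1\{|U|>\Lambda\}\big]\le3e^{-\Lambda^2/4}+2\Lambda^2\Delta. \tag{2}$$

> **Lemma A.2.** Let $I\subseteq[n]$ be independent of the data, with $|I|\le d/64$, and let $V=\operatorname{span}\{a_i:i\in I\}$. Let $W$ be a fixed subspace of dimension at most $2m$. With probability at least $1-2e^{-d/128}$:
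>
> (i) $\|\Pi\sum_{i\in I}b_ia_i\|\ge\frac23\sqrt d\,\|b\|$ for all $b\in\mathbb R^I$;
>
> (ii) $\|P_{V^\perp}w\|\ge\frac{\sqrt3}2\|w\|$ for all $w\in W$.

*Proof.* For a standard Gaussian $p\times q$ matrix with $p\le q$, each of the events $s_{\min}<\sqrt q-\sqrt p-t$ and $s_{\max}>\sqrt q+\sqrt p+t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt d/8$. For large $d$, the first bound gives (i). The second gives $\|P_W\sum_ib_ia_i\|\le\frac13\sqrt d\,\|b\|$. Hence $\|P_Wv\|\le\|v\|/2$ for $v\in V$. Taking adjoints, $\|P_Vw\|\le\|w\|/2$ for $w\in W$, which is (ii). ∎

### A.2 Proof of Proposition 2.2

Let $H$ be the event in the proposition. Let $\mathcal F$ be generated by the data, the seed and the batches before time $s$. Run a second copy $\tilde X$ of the method from time $s$, with independent batches, and let $\tilde H$ be its version of $H$. By Cauchy–Schwarz,
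$$\mathbb P(H)^2\le\mathbb E\big[\mathbb P(H\mid\mathcal F)^2\big]=\mathbb P(H\cap\tilde H).$$

The two copies make $2kK\le d/64$ draws in the window. Let $I$ be the set of indices drawn. It is independent of the data.

Order the draws, and let $J$ count those that repeat an earlier one. Each draw is a repeat with conditional probability at most $d/(64n)$. So $J$ is dominated by a binomial variable of mean at most $pK/32$, and
$$\mathbb P(J\ge pK/4)\le(e/8)^{pK/4}\le e^{-pK/4}.$$

Suppose that $J<pK/4$, that Lemma A.2(i) holds for $I$, and that $H$ occurs. At most $2J<pK/2$ draws have an index that appears more than once. So at least $pK/2$ jumps of the first copy have a coefficient of norm at least $\theta$ at an index drawn exactly once.

Collecting coefficients by index, we obtain
$$X^{s+K}-\tilde X^{s+K}=\frac1d\sum_{i\in I}\bar c_i\,a_i^\top,\qquad \sum_{i\in I}\|\bar c_i\|^2\ge\frac{pK\theta^2}2 .$$
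Apply Lemma A.2(i) to each row, and use $K\ge d/(256k)$:
$$\|(X^{s+K}-\tilde X^{s+K})\Pi\|^2\ge\frac4{9d}\cdot\frac{pK\theta^2}2\ge\frac{2\cdot10^4}{9\cdot256}\,\varepsilon^2>4\varepsilon^2 .$$
This rules out $\tilde H$. Therefore $\mathbb P(H)^2\le e^{-pK/4}+2e^{-d/128}$. ∎

### A.3 Proof of Theorem 3.2

Write $E=X-X^*$, and let $x_l,x_l^*,e_l$ be the rows of $X,X^*,E$. For an input $a$, put
$$z=Xa,\qquad z^*=X^*a,\qquad r=h(z)-h(z^*),\qquad D=\|\nabla h(z)\| .$$
Every set $S$ below is a Boolean combination of $O(m)$ halfspaces. Conditions on neurons $l'\ne l$ are vacuous in case (a).

Assumption 3.1 implies

$$|\varphi(v)-\varphi(v')|\ge\frac{\lambda}{\lambda+\beta}\,\varphi'(v)\min\{|v-v'|,1\}\qquad\text{for }v,v'\ge z_0+1. \tag{3}$$

Indeed, if $t\ge z_0+1$ and $|t-v|\le1$, then $\varphi'(v)\le\varphi'(t)+\beta\le(1+\beta/\lambda)\varphi'(t)$.

Let $\mathcal R$ be the set of $X$ such that, for every $l$, some vector $w_l$ with $\|w_l\|\le4\sqrt m/R$ satisfies
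$$\langle w_l,x_l\rangle,\ \langle w_l,x_l^*\rangle\ge1,\qquad \langle w_l,x_{l'}\rangle,\ \langle w_l,x_{l'}^*\rangle\le-1\quad(l'\ne l).$$

> **Lemma A.3.** Suppose that $V$ satisfies Lemma A.2(ii) on the row space of $X^*$. If $\|Y-X^*\|\le R/(4\sqrt m)$ and the rows of $X-Y$ lie in $V$, then $X\in\mathcal R$.

*Proof.* The $m$ singular values of $X^*P_{V^\perp}$ are at least $R/2$. So for each $b\in\{\pm1\}^m$ there is $w\in V^\perp$ with $X^*w=2b$ and $\|w\|\le4\sqrt m/R$. Then $Xw=Yw=2b+(Y-X^*)w$, and the last term has norm at most one. ∎

The next two lemmas find inputs on which the residual is large compared with the slope.

> **Lemma A.4 (Far from the teacher).** There is $c_1\in(0,1]$ such that every $X\in\mathcal R$ has a set $S$ with $P(S)\ge c_1$ on which $D\ge\lambda$ and $|r|\ge c_1\min\{\|E\|,1\}\,D$.

*Proof.* Choose $b$ with $P(\max_l|z_l^*|>b)\le0.05$. Since $\varphi(v)\to\infty$ as $v\to\infty$, there is $B\ge|z_0|+2$ such that $\varphi(v-1)\ge m\max_{|t|\le b}|\varphi(t)|$ for all $v\ge B$.

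First suppose that $\|x_l\|\ge B$ for some $l$. Take $S=\{z_l\ge B,\ \max_{l'}|z^*_{l'}|\le b\}$, so that $P(S)\ge0.1$. Put $\bar z=\max_{l'}z_{l'}$. On $S$, in both cases (a) and (b),
$$h(z)\ge\varphi(\bar z),\qquad \lambda\le\varphi'(\bar z)\le D\le\sqrt m\,\varphi'(\bar z).$$
Thus $r\ge\varphi(\bar z)-\varphi(\bar z-1)$, and (3) gives the claim.

Now suppose that all rows of $X$ have norm below $B$. Choose $l$ with $\|e_l\|\ge\|E\|/\sqrt m$, and let
$$S_0=\{z_l,z_l^*\ge z_0+1,\ \ z_{l'},z_{l'}^*\le0\ \text{ for }l'\ne l\}.$$
Project onto the span of the rows of $X$ and $X^*$, which has dimension at most $2m$. An input lies in $S_0$ whenever its projection is within $1/\max\{B,R\}$ of the projection of $(|z_0|+2)w_l$. This ball has a fixed radius and a bounded center. Hence $P(S_0)\ge2c'$ for a constant $c'>0$.

The set $S=S_0\cap\{|\langle a,e_l\rangle|\ge c'\|e_l\|\}$ then has probability at least $c'$. On $S$ the other neurons vanish, so $D=\varphi'(z_l)\ge\lambda$ and $r=\varphi(z_l)-\varphi(z_l^*)$. Apply (3). ∎

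> **Lemma A.5 (Near the teacher).** For each $A\ge1$ there are $c_2,\varepsilon_0\in(0,1]$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\|E\|\le A\varepsilon$, $\|X\Pi\|\ge\varepsilon$ and $0<u\le\lambda$. Then there is a set $S$ with $P(S)\ge c_2u$ on which $D\ge u$ and $|r|\ge c_2\varepsilon^2D/u$. Moreover, $P(\max_lz_l\le0)\ge c_2$.

*Proof.* Since $X\Pi=E\Pi$, some $l$ has $\|\Pi e_l\|\ge\varepsilon/\sqrt m$. Decompose
$$z=(I+Q)z^*+\zeta,\qquad Q=EX^{*\top}/R^2,\qquad\zeta=E\Pi a .$$
Here $z^*\sim\mathcal N(0,R^2I_m)$ is independent of $\zeta$. For small $\varepsilon_0$, we have $\|Q\|\le A\varepsilon/R\le1/2$.

Consider the box
$$\mathcal B=\{z:\ z_l-z_0\in[u/\lambda,2u/\lambda],\ \ z_{l'}\in[-3,-2]\ \text{ for }l'\ne l\}.$$
It has volume $u/\lambda$ and lies in a fixed bounded set. If $z\in\mathcal B$ and $\|\zeta\|\le1$, then $\|z^*\|\le2(\|z\|+1)$ is bounded. So $\|Qz^*\|\le C'\varepsilon$, with $C'$ depending on $A$.

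The event $\{\zeta_l\le-(C'+1)\varepsilon,\ \|\zeta\|\le1\}$ has probability at least
$$\Phi\big(-(C'+1)\sqrt m\big)-A^2\varepsilon^2 .$$
This is bounded below by a positive constant when $\varepsilon_0$ is small. Given any $\zeta$ with $\|\zeta\|\le1$, the Gaussian density of $z$ is bounded below on $\mathcal B$. Hence this event and $z\in\mathcal B$ occur together with probability at least $cu$.

When both occur, $z_l^*\ge z_l+\varepsilon$. If $C'\varepsilon_0\le1$, we also have $z_{l'}^*\le0$ for $l'\ne l$. So
$$S=\{z\in\mathcal B,\ \ z_l^*\ge z_l+\varepsilon,\ \ z_{l'}^*\le0\ \text{ for }l'\ne l\}$$
has probability at least $cu$. On $S$,
$$u\le D=\varphi'(z_l)\le\frac{2\beta u}\lambda,\qquad |r|\ge\int_0^\varepsilon\lambda t\,dt=\frac{\lambda\varepsilon^2}2 .$$
The same density bound on the box $[-3,-2]^m$ proves the last claim. ∎

We now prove the theorem. Put $\eta'=\eta/(2k^2)$.

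**Step 1: batches that force a jump.** Fix $u\le1$ and $0<\theta\le1/u$, and let $M\le u^2d$. Call a batch *$\theta$-forcing* if a member $j$ with the largest value of $D$ has $D\ge u$ and $|r|\ge\theta D$.

For such a batch, $g^t\neq0$ almost surely, because any $k$ distinct data vectors are linearly independent. Also $f^t\ge|r|/k$, and (E3) gives $\max\{\|g^t\|^2,M\}\le2dD^2$. If the iteration is not an override, then
$$\|c_{t,j}\|=\frac{d\gamma_tD}k\ge\eta\min\Big\{\frac{|r|}{2k^2D},\ \frac{D}{ku^2}\Big\}\ge\eta'\theta .$$
So the iteration is an $\eta'\theta$-jump.

**Step 2: constants.** Put $p_1=(c_1/2)^k$. Choose $A\ge1$ with $(p_1/8)(\eta'c_1A)^2\ge10^4k$, and put $\theta_1=c_1A\varepsilon$. Take $c_2$ from Lemma A.5 for this $A$. For a constant $c_3>0$, put
$$u=c_3\varepsilon^2,\qquad p_2=(c_2/2)^ku,\qquad\theta_2=c_2\varepsilon^2/u .$$
Then $p_2\theta_2^2$ is a fixed multiple of $\varepsilon^2/c_3$. For small enough $c_3$,

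$$(p_\nu/8)(\eta'\theta_\nu)^2\ge10^4k\varepsilon^2,\qquad\nu=1,2. \tag{4}$$

Choose $c$ and $C$ in the theorem so that its hypotheses imply all of the following:

- $\varepsilon\le\varepsilon_0$ and $A\varepsilon\le\min\{1,R/(4\sqrt m)\}$;
- $u\le\min\{\lambda,1\}$, $p_2\le p_1$ and $M\le u^2d$;
- $\Delta\le\min\{c_1,c_2u\}/2$ and $n\ge8kd/p_2$;
- $\|X^0-X^*\|\ge2A\varepsilon$.

In particular, $\theta_1,\theta_2\le1/u$.

Define the target set
$$\mathcal T=\{X:\ \|E\|<A\varepsilon,\ \|X\Pi\|<\varepsilon\}.$$
It contains the open $\varepsilon$-ball around $X^*$. A point of $\mathcal R\setminus\mathcal T$ has *type 1* if $\|E\|\ge A\varepsilon$, and *type 2* otherwise.

On the data event, the batch drawn at a point of type $\nu$ is $\theta_\nu$-forcing with probability at least $p_\nu$. For type 1, require all $k$ samples to lie in the set of Lemma A.4. For type 2, require the first sample to lie in the set of Lemma A.5. In case (b), also require the remaining samples to satisfy $\max_lz_l\le0$, which makes their $D$ zero. By (E1), each requirement keeps at least half of its Gaussian lower bound.

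**Step 3: no early entrance.** Let $\tau$ be the first time that $X^t\in\mathcal T$. Apply Lemma A.2(ii) to the first $K$ batches, with $W$ spanned by the rows of $X^0$ and $X^*$. Except with probability $2e^{-d/128}$, every $t\le K$ satisfies
$$\|X^t-X^*\|\ge\|(X^0-X^*)P_{V^\perp}\|\ge A\varepsilon .$$
In that case $\tau>K$.

**Step 4: no later entrance.** Fix $s\ge1$. We bound the probability that the data event holds, that $\tau=s+K$, and that $[s,s+K)$ contains at most $p_2K/8$ overrides.

Apply Lemma A.2(ii) to the indices drawn in this window, and then Lemma A.3 with $Y=X^{s+K}$. Except with probability $2e^{-d/128}$, every iterate in the window lies in $\mathcal R\setminus\mathcal T$. Then at least $K/2$ of them have the same type $\nu$.

Let $N_\nu$ count the iterates of type $\nu$ in the window. Let $Z_\nu$ count those among them whose batch is $\theta_\nu$-forcing. Given data in the data event, the running version of $\exp((1-e^{-1})p_\nu N_\nu-Z_\nu)$ is a supermartingale. Hence
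$$\mathbb P\big(N_\nu\ge K/2,\ Z_\nu\le p_\nu K/4\ \big|\ \text{data}\big)\le e^{-p_\nu K/16}.$$

Outside these events, at least $p_\nu K/4-p_2K/8\ge p_\nu K/8$ forcing batches are not overridden. By Step 1, each gives an $\eta'\theta_\nu$-jump. Yet $\|X^{s+K}\Pi\|<\varepsilon$. By (4) and Proposition 2.2, this has probability at most $Ce^{-cp_\nu d}$.

Since $p_1\ge p_2\ge c\varepsilon^2$, the total for each $s$ is at most $Ce^{-c'\varepsilon^2d}$. Sum over $s\le e^{c'\varepsilon^2d/2}$, and add the failure probabilities of Step 3 and of the data event. ∎

### A.4 Proof of Theorem 3.3

**The activation.** Put $\nu=\delta/16$ and $w=\nu/8$. Choose $b\ge2$ with $2\Phi(1-b)\le\nu$. Take a smooth nonnegative bump with integral $w$, supported in $[0,\nu w]$. Let $\psi$ be the sum of its translates by $jw$, over the integers $j$ with $|jw|\le b+1$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'=\kappa+\psi$, where $\kappa>0$ is chosen below. Thus $\varphi$ is a smooth staircase with a small slope between its steps.

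**Most samples give long Polyak steps.** Let $\mathcal A=\{x:\|x\|\ge1/2,\ \|x-x^*\|\ge1/4\}$. Fix $x\in\mathcal A$, and put $z=\langle a,x\rangle$ and $z^*=\langle a,x^*\rangle$.

The density of $z$ has total variation at most $2$. So the intervals $[jw,jw+\nu w]$ that carry the bumps have total probability at most $\nu(1+2w)\le2\nu$. Each of the events $|z^*|>b-1$ and $|z-z^*|<\nu/4$ has probability at most $\nu$.

Call an input *typical* if it avoids these three events. The integral of $\psi$ over any interval of length $w$ inside $[-b,b]$ equals $w$. A typical input therefore has
$$\varphi'(z)=\kappa,\qquad|\varphi(z)-\varphi(z^*)|\ge\nu/8 .$$
By (E1), at most a fraction $5\nu$ of the data is atypical, simultaneously for all $x\in\mathcal A$. By (E3), a step with $\gamma_t\ge\gamma_t^{\rm SPS}$ on a typical sample is a $\theta$-jump, with $\theta=\nu/(16\kappa)$. Choose $\kappa$ so small that $(\delta/2)\theta^2\ge10^4/16$.

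**Conclusion.** Let $\tau$ be the first time that $\|x^t-x^*\|<1/4$. As in Step 3 above, $\tau>K$ except with probability $2e^{-d/128}$.

Suppose that $\tau=s+K$ and that Lemma A.2(ii) holds for the window $[s,s+K)$. Each iterate in the window has
$$\|x^t\|\ge\|P_{V^\perp}x^\tau\|\ge\tfrac{\sqrt3}2-\tfrac14\ge\tfrac12,$$
so it lies in $\mathcal A$. By the Azuma–Hoeffding inequality, except with probability $e^{-cd}$, at most $8\nu K=\delta K/2$ iterations of the window start in $\mathcal A$ and draw an atypical sample.

If at least $\delta K$ iterations have $\gamma_t\ge\gamma_t^{\rm SPS}$, then at least $\delta K/2$ are $\theta$-jumps. Proposition 2.2, with $p=\delta/2$ and $\varepsilon=1/4$, bounds the probability of this by $Ce^{-cd}$. A union bound over $s$ finishes the proof, after decreasing $c$. ∎

### A.5 Properties of GELU and SiLU

Both activations have the form $\varphi(z)=(z+q(z))/2$, where $q$ is even and nondecreasing on $[0,\infty)$:

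- For GELU, $q(z)=z(2\Phi(z)-1)$ and $q''(z)=2(2-z^2)\Phi'(z)$.
- For SiLU, $q(z)=z\tanh(z/2)$ and $q''(z)=\operatorname{sech}^2(z/2)\,\big(1-\tfrac z2\tanh\tfrac z2\big)$.

In both cases $|q''|\le1.6$, and $q''$ has exactly two zeros. At these zeros, $|q'|$ equals $1.257\ldots$ for GELU and $1.199\ldots$ for SiLU. So $|q'|\le1.26$.

Consequently $\varphi'$ has three monotone pieces. It decreases from $0$, increases, and then decreases to $1$. It has one zero $z_0\in(-2,0)$, and this zero is simple. Hence

$$|\varphi'(z)|\ge c\min\{|z-z_0|,1\}\quad(z\ge-2),\qquad|\varphi'(z)|\ge\tfrac12e^{-z^2/2}\quad(z\le-2). \tag{5}$$

For GELU, the second bound follows from $|\varphi'(z)|\ge(|z|-1/|z|)\Phi'(z)$. For SiLU, it follows from $|\varphi'(z)|\ge0.66\,e^{z}$ on $z\le-2$. Assumption 3.1 follows as well.

In the remaining proofs we write
$$e=x-x^*,\quad z=\langle a,x\rangle,\quad z^*=\langle a,x^*\rangle,\quad\rho=z-z^*,\quad U=\rho/\|e\|,\quad r=\varphi(z)-\varphi(z^*).$$
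The error after one step is $e^+$.

### A.6 Proof of Theorem 3.4

We first show that, on the data event with $n\ge Cd$, there is $\alpha>0$ such that

$$P_n[r\varphi'(z)\rho]\ge\alpha\|e\|^2\qquad\text{for all }x. \tag{6}$$

For the activation of Theorem 3.3, $r\varphi'(z)\rho\ge\kappa^2\rho^2$, so (6) follows from (E2). Now let $\varphi$ be GELU or SiLU.

**Population bound.** Terms that are odd in $a$ have mean zero. Thus
$$4P[r\varphi'(z)\rho]=\|e\|^2+P[\Gamma],\qquad\Gamma=(q(z)-q(z^*))\,q'(z)\,\rho .$$
The quantity $\Gamma$ can be negative only when $zz^*<0$ and $|z|<|z^*|$. In that case $|z^*|\le|\rho|$, and
$$|\Gamma|\le1.26\,(|z^*|-|z|)\cdot1.6\,|z|\cdot|\rho|\le0.504\,|z^*|^2|\rho|\le0.504\,|z^*|\rho^2 .$$
The third absolute moment of a standard Gaussian is below $1.6$. Hölder's inequality and $R\le1$ give $P[|z^*|\rho^2]\le1.6\|e\|^2$. Therefore $P[r\varphi'(z)\rho]\ge\|e\|^2/25$.

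**Empirical bound.** Write $r\varphi'(z)\rho=\|e\|^2F(z,z^*)U^2$, where
$$F(z,z^*)=\varphi'(z)\int_0^1\varphi'\big(z^*+t(z-z^*)\big)\,dt .$$
We have $|F|\le2$. For each $\Lambda$, the function $F$ extends continuously to the compact set $[-\infty,\infty]\times[-\Lambda,\Lambda]$.

So $FU^2\mathbf 1\{|z^*|,|U|\le\Lambda\}$ is approximated uniformly, to any accuracy, by a finite linear combination of indicators of boxes in $(z,z^*,U)$. The combination does not depend on $x$ or $d$, and (E1) applies to each box. By (2) and (E1), the part removed by the truncation has absolute mean at most $C\Lambda^2(e^{-\Lambda^2/4}+\Delta)$ under both $P$ and $P_n$. Choose $\Lambda$ large, then the approximation fine, then $n/d$ large. This gives (6) with $\alpha=1/50$.

**Recursion.** Let $L=\sup|\varphi'|$. If $M\ge2dL^2$, then (E3) shows that the denominator of $\gamma_t^{safe}$ equals $M$. Hence $e^+=e-(r-\xi)\varphi'(z)a/M$. By (6), (E3) and $P_n\rho^2\le2\|e\|^2$,
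$$\mathbb E\|e^+\|^2\le\Big(1-\frac{2\alpha}M\Big)\|e\|^2+\frac{2\sqrt2L\sigma^2\|e\|}M+\frac{2dL^2}{M^2}\big(4L^2\|e\|^2+2\sigma^4\big).$$
Use $2\sqrt2L\sigma^2\|e\|\le\frac\alpha2\|e\|^2+\frac{4L^2}\alpha\sigma^4$, and also require $M\ge16dL^4/\alpha$. Then
$$\mathbb E\|e^+\|^2\le(1-\alpha/M)\|e\|^2+C\sigma^4/M .$$
Iterating proves the first claim.

**Growth of the loss.** The upper bound on $f$ follows from $|r|\le L|\rho|$ and (E2). For the lower bound, (6) gives
$$\alpha\|e\|^2\le L\Lambda\|e\|f(x)+L^2\|e\|^2P_n[U^2\mathbf 1\{|U|>\Lambda\}].$$
By (2), the last term is at most $\alpha\|e\|^2/2$ when $\Lambda$ and $n/d$ are large constants. ∎

### A.7 Proofs of Theorem 3.6 and Corollary 3.7

*Proof of Theorem 3.6.* Work on the data event. Suppose that $0<\|e\|^2\le c\sqrt\mu$. For small $c$, this implies $R/2\le\|x\|\le(1+R)/2$.

**Small slopes are rare.** We claim that

$$P\big[(1+U^4)\mathbf 1\{|\varphi'(z)|\le s\}\big]\le Cs\qquad\text{for all }s>0. \tag{7}$$

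It suffices to consider small $s$. The conditional mean of $1+U^4$ given $z$ is at most $C(1+z^4)$. By (5), the indicator is at most $\mathbf 1\{|z-z_0|\le Cs\}+2se^{z^2/2}$. The first term contributes $O(s)$, because $z$ has bounded density. The second does too, because the variance of $z$ is bounded away from one from below. This proves (7).

Put $\Lambda^2=8\log(1/\mu)$. Since $\Delta\le C\mu^{3/2}$, both $\Lambda^4\Delta$ and the right side of (2) are $o(\mu)$ as $\mu\to0$. The set $\{|\varphi'|\le s\}$ is a union of at most three intervals. Applying (E1) to level sets therefore gives

$$P_n\big[U^j\mathbf 1\{|U|\le\Lambda,\ |\varphi'(z)|\le s\}\big]\le Cs\qquad\text{for }s\ge\sqrt\mu,\ j\in\{2,4\}. \tag{8}$$

We have $1/\max\{v^2,\mu\}=\int_{\sqrt\mu}^\infty2s^{-3}\mathbf 1\{|v|\le s\}\,ds$. So (8) implies

$$P_n\left[\frac{U^4\mathbf 1\{|U|\le\Lambda\}}{\max\{\varphi'(z)^2,\mu\}}\right]\le\frac C{\sqrt\mu}. \tag{9}$$

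**One step.** Let $B=\max\{\varphi'(z)^2\|a\|^2,M\}$, so that $e^+=e-r\varphi'(z)a/B$. Completing the square, as in the convex analysis of Oikonomou and Loizou (2025),
$$\|e^+\|^2-\|e\|^2\le\frac{r^2-2r\varphi'(z)\rho}B=\frac{(r-\varphi'(z)\rho)^2-\varphi'(z)^2\rho^2}B .$$
The bounds on $q'$ and $q''$ give $|r-\varphi'(z)\rho|\le\min\{\rho^2,2|\rho|\}$. With (E3), we obtain
$$d\,\frac{\|e^+\|^2-\|e\|^2}{\|e\|^2}\le-\frac{U^2}2\mathbf 1\{|\varphi'(z)|>\sqrt\mu\}+\frac{2\|e\|^2U^4\mathbf 1\{|U|\le\Lambda\}}{\max\{\varphi'(z)^2,\mu\}}+\frac{4U^2\mathbf 1\{|U|>\Lambda\}}\mu .$$
By (E2), (2), (8) and (9), the empirical mean of the right side is at most
$$-\tfrac12+o(1)+C\|e\|^2/\sqrt\mu,$$
where $o(1)$ tends to zero with $\mu$. This is at most $-1/4$ for small $c$. Thus $\mathbb E\|e^+\|^2\le(1-\frac1{4d})\|e\|^2$. The same inequality is trivial when $e=0$.

**All steps.** Let $Y_t=(1-\frac1{4d})^{-t}\|x^t-x^*\|^2$, stopped when it first exceeds $Y_0/\delta$. Before that time, $\|x^t-x^*\|^2\le Y_0/\delta\le c\sqrt\mu$. So the stopped process is a nonnegative supermartingale. By Ville's inequality, it is ever stopped with probability at most $\delta$.

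Finally, by (E3), the safeguard can alter an update only if $|\varphi'(z)|\le\sqrt{2\mu}$. By (7) and (E1), this has probability at most $C\sqrt\mu$. ∎

*Proof of Corollary 3.7.* For (i), the convergence claim is Theorem 3.6 with $\delta=1/40$. The lower bound is Theorem 3.2 with $\eta=1$ and $\varepsilon$ a large constant multiple of $\mu^{1/4}$. Its failure probability tends to zero because $\sqrt\mu\,d\ge\log^2d$.

For (ii), the lower bound is Theorem 3.2 with $\varepsilon=\log d/\sqrt d$. For the convergence claim, let $T=\lceil d\log^2d\rceil$. Apply Theorem 3.6 with $\delta=1/40$ and $\sqrt\mu=1/(40CT)$, where $C$ is the constant of that theorem. The condition $n\ge d/\mu^3$ holds for large $d$.

With probability at least $0.95-Ce^{-cd}$, the rate of Theorem 3.6 holds and the safeguard alters none of the first $T$ updates. On this event, SPS and SPS$_{safe}$ have the same iterates up to time $T$, and
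$$\|x^T-x^*\|^2\le40\,e^{-(\log^2d)/4}D_0^2\le e^{-(\log^2d)/4}. \qquad ∎$$
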